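# A short proof of the uniform in bandwidth consistency of kernel density estimators for mixed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the theorem of Mason and Swanepoel on the uniform in bandwidth consistency of product kernel estimators of the density of mixed discrete and continuous data. As in their theorem, the kernel has compact support, the discrete component takes finitely many values, and the density is bounded and uniformly continuous near the set where it is estimated. The proof writes the estimator as a Riemann sum weighted by a histogram. It allows any Riemann integrable kernel of compact support and a larger set of bandwidths. For their right continuous kernels of bounded variation, a separate reflection argument recovers their almost sure bound on the centered estimator. Neither proof uses entropy, Vapnik–Chervonenkis theory, chaining or Talagrand's inequality.

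**MSC 2020 subject classifications:** Primary 60F15, 62G07; secondary 60E15.

**Keywords and phrases:** Kernel estimators, uniform in bandwidth, mixed data, histograms, Lévy's inequality.

## 1. Introduction

The bandwidth of a kernel estimator is usually computed from the sample, so it is useful to know that the estimator is consistent simultaneously over a whole range of bandwidths. For data with both continuous and categorical components, Li and Racine [9] studied an estimator that multiplies ordinary kernels by the discrete kernels of Aitchison and Aitken [1]. Mason and Swanepoel [11] proved its uniform in bandwidth consistency. This is their Theorem 2, which they deduce from an almost sure bound on the centered estimator, their Theorem 1.

Their proof splits the sample into subsamples of random size and applies the general theorem of [10] to each, after checking an entropy condition. That theorem comes from the method of Einmahl and Mason [7], which combines Talagrand's inequality with a moment bound for classes of polynomial entropy. A lighter approach to such results is through relative deviation inequalities. Portier [14] recently proved one for VC-subgraph classes and obtained nonasymptotic bounds for univariate kernel estimators, uniformly in location and bandwidth. This approach needs a normalized symmetrization and a bound on shatter coefficients. It also produces the factor $\log n$, whereas Theorem 1 of [11] has $|\log h|\vee\log\log n$.

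The purpose of this paper is to prove both theorems of [11] from first principles, under their original assumptions. For the consistency theorem, no inequality for a class of functions is needed. The estimator is exactly a Riemann sum for the integral of the kernel, with each term weighted by the height of a dyadic histogram. Only binomial counts in fixed boxes have to be controlled, and a union bound does this. For the finer Theorem 1, we observe that after symmetrization each factor of the product kernel can be removed by sorting the sample and applying the reflection principle. What remains is a single random walk.

The ingredients have a long history. Uniform consistency for Riemann integrable kernels goes back to Bertrand-Retali [2] and Devroye and Wagner [4]. The reduction to counts in rectangles in [4] is the closest precedent known to us for our proof of Theorem 2. Here the rectangles come from fixed grids and do not move with the kernel, so no uniform inequality over all rectangles is required. Integration by parts against a kernel of bounded variation appears in Nadaraya [12]. Local bounds for multivariate empirical processes were developed by Stute [15] and J. H. J. Einmahl [6]. For maximal inequalities in several indices, obtained one index at a time, see Wichura [16] and Paranjape and Park [13]. Symmetrization and Lévy's inequality are standard [8], and we include their proofs. The dyadic blocking of sample sizes and bandwidths follows [7].

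Section 2 contains the setup and an inequality for sums of real random variables. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. **Section 4 does not use Section 3:** the whole proof of the consistency theorem consists of Lemma 1 and Section 4. Section 5 records two applications, and an appendix treats the measurability needed in Section 3.

## 2. Some basic notation, an inequality and assumptions

### 2.1. The mixed data setup

Let $\mathbf X=(\mathbf X^c,\mathbf X^d),\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d. random vectors on a complete probability space, with values in $\mathbb R^p\times\mathcal D$. Here
$$\mathcal D\subset\prod_{k=1}^q\{0,\ldots,r_k-1\},\qquad r_k\ge2.$$
For each $\mathbf z\in\mathcal D$, suppose that $\pi(\mathbf z):=P\{\mathbf X^d=\mathbf z\}>0$ and that $\mathbf X^c$ has density $f(\cdot|\mathbf z)$ given $\mathbf X^d=\mathbf z$. The joint density is $f(\mathbf x,\mathbf z)=f(\mathbf x|\mathbf z)\pi(\mathbf z)$.

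For $\mathbf h\in(0,1]^p$ write
$$s_j=h_j^{1/p},\qquad v(\mathbf h)=s_1\cdots s_p,\qquad \max\mathbf h=\max_j h_j.$$
For $\boldsymbol\lambda\in\boldsymbol\Gamma:=\prod_{k=1}^q[0,(r_k-1)/r_k]$, the discrete kernel is
$$K^d_{\boldsymbol\lambda}(\mathbf z,\mathbf z')=\prod_{k=1}^q\Big(\frac{\lambda_k}{r_k-1}\Big)^{I\{z_k\ne z_k'\}}(1-\lambda_k)^{I\{z_k=z_k'\}},$$
with $0^0=1$. It satisfies
$$0\le K^d_{\boldsymbol\lambda}\le1,\qquad |K^d_{\boldsymbol\lambda}(\mathbf z,\mathbf z')-I\{\mathbf z=\mathbf z'\}|\le q\max\boldsymbol\lambda.\tag{2.1}$$
Given a measurable function $K$ on $\mathbb R$, set
$$g_{\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda}(\mathbf y,\mathbf z')=K^d_{\boldsymbol\lambda}(\mathbf z,\mathbf z')\prod_{j=1}^pK\Big(\frac{x_j-y_j}{s_j}\Big).\tag{2.2}$$
The estimator of $f(\mathbf x,\mathbf z)$ is
$$\widehat f_n(\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda)=\frac1{n\,v(\mathbf h)}\sum_{i=1}^ng_{\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda}(\mathbf X_i).$$

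On Euclidean spaces, measurable means Borel. The volume of a box $Q$ is $|Q|$, and an empty supremum is $0$. Logarithms are natural, so that $|\log h|=\log(1/h)$ for $h\le1$, as in [7].

### 2.2. A useful inequality

Put $\Phi(u)=\cosh u-1$. This function is even and convex, increases on $[0,\infty)$, and satisfies
$$\Phi(u)\ge e^u/4\quad\text{for }u\ge2.\tag{2.3}$$
Because $\Phi(0)=0$, we can sum its expectations over infinitely many cells. Unbounded sets will therefore need no separate treatment.

**Lemma 1.** *Let $(S_j)$ be a countable family of random variables. Suppose that $S_j$ is a sum of $n$ i.i.d. centered variables with values in $[-1,1]$, each of variance at most $\mu_j$. If $\sum_j\mu_j\le1$ and all $\mu_j\le\mu$, where $\mu>0$, then*
$$\sum_j\mathbb E\Phi(\theta S_j)\le\mu^{-1}e^{n\mu\theta^2},\qquad0<\theta\le1.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm\theta S_j}\le(1+\mu_j\theta^2)^n\le e^{n\mu_j\theta^2}$. By convexity of the exponential,
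$$\mathbb E\Phi(\theta S_j)\le e^{n\mu_j\theta^2}-1\le\frac{\mu_j}{\mu}\big(e^{n\mu\theta^2}-1\big).$$
Now sum over $j$. □

### 2.3. Assumptions

We keep the labels of [11]. The conditions on the kernel are:

- **(K.i)** $K$ is a difference of two bounded, nondecreasing, right continuous functions.
- **(K.ii)** $|K|\le\kappa<\infty$.
- **(K.iii)** $\int K(u)\,du=1$.
- **(K.iv)** $K$ vanishes outside $[-B,B]$, for some $B>0$.

Fix a measurable set $\mathbb A\subset\mathbb R^p$, possibly unbounded. Let $\mathbb A^\varepsilon$ be the set of points at distance at most $\varepsilon$ from some point of $\mathbb A$, in the maximum norm. The condition on the density is:

- **(f.i)** There are $\varepsilon>0$ and $M<\infty$ such that $f(\mathbf x|\mathbf z)\le M$ on $\mathbb A^\varepsilon\times\mathcal D$.

We may take $M\ge1$. Under (f.i), the density of $\mathbf X^c$ is also at most $M$ on $\mathbb A^\varepsilon$.

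## 3. Technical result

Let $\mathcal G$ be the class of all functions (2.2), with $\mathbf x\in\mathbb R^p$, $\mathbf z\in\mathcal D$, $\mathbf h\in(0,1]^p$ and $\boldsymbol\lambda\in\boldsymbol\Gamma$. For a measurable set $Q\subset\mathbb R^p$, define
$$Z_n(Q)=\max_{m\le n}\sup_{g\in\mathcal G}\Big|\sum_{i=1}^m\Big(g(\mathbf X_i)I\{\mathbf X_i^c\in Q\}-\mathbb E\big[g(\mathbf X)I\{\mathbf X^c\in Q\}\big]\Big)\Big|.$$
Under (K.i), the supremum may be restricted to a countable subclass (see the Appendix). Let $V_K$ be the total variation of $K$, and put $V=V_K^p\operatorname{card}\mathcal D$. Let $\sigma_1,\sigma_2,\ldots$ be independent uniform random signs, independent of the sample.

**Proposition 1.** *Under (K.i)–(K.iv), for every measurable $Q$, $n\ge1$ and $t>0$,*
$$\mathbb E\Phi\big(tZ_n(Q)\big)\le2^{p+2}\,\mathbb E\Phi\Big(2Vt\sum_{i=1}^n\sigma_iI\{\mathbf X_i^c\in Q\}\Big).$$

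The proof removes one factor at a time by means of the next lemma. Say that a nonempty set $W\subset\mathbb R^n$ has *variation at most $a$* if, after one reordering of the coordinates common to all of $W$,
$$\sum_{i=1}^n|w_i-w_{i+1}|\le a\quad\text{for all }w\in W,\qquad\text{where }w_{n+1}:=0.$$

**Lemma 2.** *If $W$ has variation at most $a$ and $U\subset\mathbb R^n$ is nonempty and bounded, then*
$$\mathbb E\Phi\Big(\sup_{u\in U,\,w\in W}\Big|\sum_{i=1}^n\sigma_iu_iw_i\Big|\Big)\le2\,\mathbb E\Phi\Big(a\sup_{u\in U}\Big|\sum_{i=1}^n\sigma_iu_i\Big|\Big).$$

*Proof.* The signs are exchangeable, so we may assume that the coordinates are already in the required order. Put $S_k(u)=\sum_{i\le k}\sigma_iu_i$, and let $\|\cdot\|$ be the supremum norm on $U$. Summation by parts gives
$$\Big|\sum_{i=1}^n\sigma_iu_iw_i\Big|=\Big|\sum_{k=1}^n(w_k-w_{k+1})S_k(u)\Big|\le a\max_{k\le n}\|S_k\|.$$

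For $y\ge0$, let $\tau$ be the first $k$ with $\|S_k\|>y$. On $\{\tau=k\}$, at least one of $S_n$ and $2S_k-S_n$ has norm greater than $y$, because their average is $S_k$. Reversing the signs $\sigma_{k+1},\ldots,\sigma_n$ exchanges these two and preserves $\{\tau=k\}$. Hence $P\{\tau=k\}\le2P\{\tau=k,\|S_n\|>y\}$. Summing over $k$ gives Lévy's inequality,
$$P\Big\{\max_{k\le n}\|S_k\|>y\Big\}\le2P\{\|S_n\|>y\}.$$
Integrate this with respect to $d\Phi(ay)$. □

*Proof of Proposition 1.* Consider the independent random functions
$$\xi_i(m,g)=t\,I\{i\le m\}\,g(\mathbf X_i)\,I\{\mathbf X_i^c\in Q\},$$
and let $\|\cdot\|$ be the supremum norm over $m\le n$ and $g\in\mathcal G$. Let $(\xi_i')$ be a copy of $(\xi_i)$, independent of everything else. We use in turn Jensen's inequality, the symmetry of $\xi_i-\xi_i'$, and convexity:
$$\mathbb E\Phi(tZ_n(Q))\le\mathbb E\Phi\Big(\Big\|\sum_{i\le n}(\xi_i-\xi_i')\Big\|\Big)=\mathbb E\Phi\Big(\Big\|\sum_{i\le n}\sigma_i(\xi_i-\xi_i')\Big\|\Big)\le\mathbb E\Phi\Big(2\Big\|\sum_{i\le n}\sigma_i\xi_i\Big\|\Big).$$

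Now fix the sample. Apart from $tI\{\mathbf X_i^c\in Q\}$, the quantity $\xi_i(m,g)$ has $p+2$ factors. Regard each as a vector indexed by $i$, which ranges over a subset of $\mathbb R^n$ as its parameters vary.

- The vectors $(I\{i\le m\})_i$ have variation at most $1$ in the natural order.
- The vectors $(K^d_{\boldsymbol\lambda}(\mathbf z,\mathbf X_i^d))_i$ have variation at most $\operatorname{card}\mathcal D$. To see this, list equal values of $\mathbf X_i^d$ consecutively and use (2.1).
- For each $j$, the vectors $(K((x_j-X_{i,j}^c)/s_j))_i$ have variation at most $V_K$. Indeed, sorting by $X^c_{i,j}$ makes the arguments of $K$ monotone for all $x_j$ and $s_j$. The final step to $0$ is a further increment of $K$, by (K.iv).

Apply Lemma 2 once for each factor, taking for $U$ the set of products of the remaining factors, constants included. Then average over the sample. □

### 3.1. Main technical result

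For $0<h\le1$ let
$$\Delta_n(h)=\sup\Big|\sum_{i=1}^n\big(g_{\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda}(\mathbf X_i)-\mathbb Eg_{\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda}(\mathbf X)\big)\Big|,$$
where the supremum is over $\mathbf x\in\mathbb A$, $\mathbf z\in\mathcal D$, $\boldsymbol\lambda\in\boldsymbol\Gamma$ and all $\mathbf h$ with $\max\mathbf h=h$. These are the vectors written $h\mathbf t$ in [11]. The following is therefore Theorem 1 of that paper, with an explicit bound on the constant.

**Theorem 1.** *Assume (K.i)–(K.iv) and (f.i). For every $c>0$ and $0<b_0<1$ there is a constant $C$ such that, with probability 1,*
$$\limsup_{n\to\infty}\ \sup_{c\log n/n\le h\le b_0}\frac{\Delta_n(h)}{\sqrt{nh(|\log h|\vee\log\log n)}}=C.\tag{3.1}$$
*Moreover $C\le21\cdot2^pV\sqrt L$, where $L=\max\{1,\,3/c,\,M(2B)^p,\,(3B/\varepsilon)^p\}$.*

*Proof.* For an integer $l\ge0$ put $\eta_l=B2^{-l/p}$, and tile $\mathbb R^p$ by a grid of half-open cubes of side $2\eta_l$. Let $\mathcal Q_l$ consist of the cubes that meet $\mathbb A^{\eta_l}$. Then
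$$P\{\mathbf X^c\in Q\}\le L2^{-l},\qquad Q\in\mathcal Q_l.\tag{3.2}$$
If $3\eta_l\le\varepsilon$, this holds because $Q\subset\mathbb A^\varepsilon$. Otherwise it holds because $L2^{-l}\ge(3\eta_l/\varepsilon)^p>1$.

When $\mathbf x\in\mathbb A$ and $\max\mathbf h\le2^{-l}$, the function (2.2) vanishes unless $\mathbf y\in\mathbf x+[-\eta_l,\eta_l]^p$. This set is covered by $2^p$ members of $\mathcal Q_l$. Thus
$$\Delta_n(h)\le2^p\sup_{Q\in\mathcal Q_l}Z_{2^k}(Q)\qquad\text{for }n\le2^k,\ h\le2^{-l}.\tag{3.3}$$

For integers $k\ge2$ and $l\ge0$ set
$$\Lambda=\log(k2^l),\qquad\theta=\sqrt{\Lambda/(L2^{k-l})},$$
and call $(k,l)$ *admissible* if $\theta\le1$. For such a pair, apply Proposition 1 with $t=\theta/(2V)$. Then apply Lemma 1 with $\mu_Q=P\{\mathbf X^c\in Q\}$ and $\mu=L2^{-l}$, as (3.2) permits. This gives
$$\sum_{Q\in\mathcal Q_l}\mathbb E\Phi\Big(\frac{\theta Z_{2^k}(Q)}{2V}\Big)\le2^{p+2}\,2^le^{\Lambda}.$$
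Since $3\Lambda\ge3\log2>2$, Markov's inequality and (2.3) yield
$$P\Big\{\sup_{Q\in\mathcal Q_l}Z_{2^k}(Q)>6V\sqrt{L2^{k-l}\Lambda}\Big\}\le\frac{2^{p+2}\,2^le^\Lambda}{\Phi(3\Lambda)}\le\frac{2^{p+4}}{k^2\,2^{l}}.\tag{3.4}$$
The right side is summable over $(k,l)$. Hence, with probability 1, the event in (3.4) occurs for only finitely many admissible pairs.

Given $n$ and $h\in[c\log n/n,1]$, choose $k$ and $l$ with $2^{k-1}<n\le2^k$ and $2^{-l-1}<h\le2^{-l}$. Then $nh\le2^{k-l}\le4nh$. For all large $n$, uniformly in $h$, we have $k\le(\log n)^2$ and $h\ge1/n$, and therefore
$$\Lambda\le3(|\log h|\vee\log\log n)\le3\log n\le Lnh\le L2^{k-l}.$$
So $(k,l)$ is admissible. By (3.3) and (3.4), almost surely for all large $n$ and all such $h$,
$$\Delta_n(h)\le6\sqrt{12}\cdot2^pV\sqrt{L\,nh(|\log h|\vee\log\log n)}.$$
As $6\sqrt{12}<21$, the upper limit in (3.1) obeys the stated bound.

Finally, omitting the first $m$ summands changes $\Delta_n(h)$ by at most $2m\kappa^p$, while the denominator in (3.1) tends to infinity uniformly in $h$. The upper limit is thus independent of $\mathbf X_1,\ldots,\mathbf X_m$ for every $m$. By the zero–one law it is almost surely constant. □

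## 4. Uniform in bandwidth consistency theorem

For sequences $0<a_n<b_n<1$ and a number $\delta>0$, put
$$\mathcal H_n^*=\{\mathbf h\in(0,1]^p:v(\mathbf h)\ge a_n,\ \max\mathbf h\le b_n\},\qquad\boldsymbol\Gamma(\delta)=\{\boldsymbol\lambda\in\boldsymbol\Gamma:\max\boldsymbol\lambda\le\delta\}.$$

**Theorem 2.** *Let $K$ be Riemann integrable and satisfy (K.ii)–(K.iv). Assume (f.i), and let each $f(\cdot|\mathbf z)$ be uniformly continuous on $\mathbb A^\varepsilon$ for some $\varepsilon>0$. If $b_n\to0$, $0<\delta_n\to0$ and $na_n/\log n\to\infty$, then, with probability 1,*
$$\max_{\mathbf z\in\mathcal D}\ \sup_{\mathbf h\in\mathcal H_n^*}\ \sup_{\boldsymbol\lambda\in\boldsymbol\Gamma(\delta_n)}\ \sup_{\mathbf x\in\mathbb A}\big|\widehat f_n(\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda)-f(\mathbf x,\mathbf z)\big|\to0.\tag{4.1}$$

**Remark 1.** This contains Theorem 2 of [11]. A kernel satisfying (K.i) is Riemann integrable on bounded intervals, since monotone functions are. The bandwidth set in [11] is
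$$\mathcal H_n=\{\mathbf h\in(0,1]^p:a_n\le v(\mathbf h)^2/\max\mathbf h\le\max\mathbf h\le b_n\},$$
and $\mathcal H_n\subset\mathcal H_n^*$ because $v(\mathbf h)\le\max\mathbf h$. The inclusion can be strict. For $p=2$, the vector $\mathbf h=(n^{-1/2},n^{-1})$ has $v(\mathbf h)=n^{-3/4}$, while $v(\mathbf h)^2/\max\mathbf h=1/n$. For continuous data, the use of the product of the bandwidths is indicated in Remark 8 of [7].

The only probabilistic step is a lemma on histograms. A *dyadic box of shape* $(k_1,\ldots,k_p)$, where the $k_j$ are nonnegative integers, is a set
$$Q=\prod_{j=1}^p\big[m_j2^{-k_j},(m_j+1)2^{-k_j}\big),\qquad m_j\in\mathbb Z.$$
Let $N_n(Q,\mathbf z)$ be the number of $i\le n$ with $\mathbf X_i\in Q\times\{\mathbf z\}$. The height of the histogram is $\widetilde f_n(Q,\mathbf z)=N_n(Q,\mathbf z)/(n|Q|)$.

**Lemma 3.** *Assume (f.i), and let $n\alpha_n/\log n\to\infty$. With probability 1,*
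$$\widetilde f_n(Q,\mathbf z)-\mathbb E\widetilde f_n(Q,\mathbf z)\to0$$
*uniformly over $\mathbf z\in\mathcal D$ and all dyadic boxes $Q\subset\mathbb A^\varepsilon$ with $|Q|\ge\alpha_n$.*

*Proof.* Fix $0<\theta\le1$, and take $n$ so large that $n\alpha_n\theta^2\ge1$. Consider one shape, of volume $w\ge\alpha_n\ge1/n$. The corresponding sets $Q\times\{\mathbf z\}$ with $Q\subset\mathbb A^\varepsilon$ are disjoint, and each has probability at most $\mu=Mw$. Put $u=n\mu\theta^2\ge1$.

The inequality $|\widetilde f_n-\mathbb E\widetilde f_n|>2M\theta$ is the same as $\theta|N_n-\mathbb EN_n|>2u$. By Markov's inequality, Lemma 1 and (2.3), it holds for one or more of these sets with probability at most
$$\frac{e^u}{\mu\,\Phi(2u)}\le4n\,e^{-n\alpha_n\theta^2}.$$
There are at most $n^p$ shapes to consider, since $w\ge1/n$ forces each $2^{k_j}\le n$. The series $\sum_n n^{p+1}e^{-n\alpha_n\theta^2}$ converges. Apply the Borel–Cantelli lemma for $\theta=1,1/2,1/3,\ldots$ □

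*Proof of Theorem 2.* Take $\varepsilon$ small enough to serve in both assumptions on $f$. Choose $\rho_n\in(0,1]$ tending to $0$ so slowly that $\alpha_n=(\rho_n/2)^pa_n$ satisfies $n\alpha_n/\log n\to\infty$. We work on the event of Lemma 3. Every $o(1)$ below is uniform in $\mathbf x\in\mathbb A$, $\mathbf z\in\mathcal D$, $\mathbf h\in\mathcal H_n^*$ and $\boldsymbol\lambda\in\boldsymbol\Gamma(\delta_n)$.

Given $\mathbf x$ and $\mathbf h$, put
$$T(\mathbf y)=\big((x_j-y_j)/s_j\big)_{j\le p},\qquad\mathbb K(\mathbf u)=\prod_{j=1}^pK(u_j).$$
Take the dyadic shape whose $j$th side lies in $(\rho_ns_j/2,\rho_ns_j]$ for each $j$. Let $\mathcal Q$ consist of the boxes $Q$ of this shape for which $T(Q)$ meets $[-B,B]^p$. The images $T(Q)$ form a grid with sides at most $\rho_n$, which covers $[-B,B]^p$ and lies in $[-B-1,B+1]^p$.

Each $Q\in\mathcal Q$ has volume at least $\alpha_n$. It lies within distance $(B+1)b_n^{1/p}$ of $\mathbf x$, and hence in $\mathbb A^\varepsilon$ for large $n$. Since $\mathbb E\widetilde f_n(Q,\mathbf z)$ is the average of $f(\cdot,\mathbf z)$ over $Q$, Lemma 3 and uniform continuity give
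$$\max_{Q\in\mathcal Q}|\widetilde f_n(Q,\mathbf z)-f(\mathbf x,\mathbf z)|=o(1).\tag{4.2}$$

Let $\bar K_Q$ be the average of $\mathbb K(T(\mathbf X_i^c))$ over the $i\le n$ with $\mathbf X_i\in Q\times\{\mathbf z\}$. If there are none, let it be any value of $\mathbb K$ on $T(Q)$. Grouping the observations by boxes and using $|T(Q)|=|Q|/v(\mathbf h)$, we obtain the identity
$$\widehat f_n(\mathbf x,\mathbf z,\mathbf h,\mathbf 0)=\sum_{Q\in\mathcal Q}\widetilde f_n(Q,\mathbf z)\,\bar K_Q\,|T(Q)|.\tag{4.3}$$

The number $\bar K_Q$ lies between the infimum and the supremum of $\mathbb K$ on $T(Q)$. So $\sum_Q\bar K_Q|T(Q)|$ lies between a lower and an upper Darboux sum of the Riemann integrable function $\mathbb K$, of mesh at most $\rho_n$. Whatever the sample, we therefore have
$$\sum_{Q\in\mathcal Q}\bar K_Q|T(Q)|=1+o(1),\qquad\sum_{Q\in\mathcal Q}|\bar K_Q|\,|T(Q)|\le\kappa^p(2B+2)^p.\tag{4.4}$$
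As $f(\mathbf x,\mathbf z)\le M$, relations (4.2)–(4.4) give $\widehat f_n(\mathbf x,\mathbf z,\mathbf h,\mathbf 0)=f(\mathbf x,\mathbf z)+o(1)$. Finally, by (2.1) and the finiteness of $\mathcal D$,
$$\widehat f_n(\mathbf x,\mathbf z,\mathbf h,\boldsymbol\lambda)=\sum_{\mathbf z'\in\mathcal D}K^d_{\boldsymbol\lambda}(\mathbf z,\mathbf z')\,\widehat f_n(\mathbf x,\mathbf z',\mathbf h,\mathbf 0)=f(\mathbf x,\mathbf z)+o(1).\qquad\square$$

**Remark 2.** The only properties of the discrete kernel used in this paper are (2.1) and, in the Appendix, continuity in $\boldsymbol\lambda$. For finite $\mathcal D$, both theorems therefore also hold for the ordered and partly ordered kernels of Remark 3 in [11].

## 5. Applications

We record how two of the applications in [11] carry over to $\mathcal H_n^*$. The assumptions of Theorem 2 are in force.

### 5.1. Data-driven bandwidths

Let $(\widehat{\mathbf h}_n,\widehat{\boldsymbol\lambda}_n)$ be computed from the sample. Whenever this pair belongs to $\mathcal H_n^*\times\boldsymbol\Gamma(\delta_n)$, the uniform error of the resulting estimator on $\mathbb A\times\mathcal D$ is at most the left side of (4.1). If membership holds almost surely for all large $n$, the error tends to zero almost surely. If it holds with probability tending to 1, the error tends to zero in probability.

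### 5.2. Conditional densities

Put $\widehat\pi_n(\mathbf z,\boldsymbol\lambda)=n^{-1}\sum_{i\le n}K^d_{\boldsymbol\lambda}(\mathbf z,\mathbf X_i^d)$. By (2.1) and the strong law of large numbers, this tends almost surely to $\pi(\mathbf z)>0$, uniformly over $\boldsymbol\Gamma(\delta_n)$. Hence (4.1) remains true with $\widehat f_n/\widehat\pi_n$ in place of $\widehat f_n$ and $f(\mathbf x|\mathbf z)$ in place of $f(\mathbf x,\mathbf z)$.

## 6. Appendix: Measurability

Under (K.i), every $g\in\mathcal G$ is a bounded pointwise limit of members of $\mathcal G$ with rational $x_j$, $s_j$ and $\lambda_k$. The argument is that of Deheuvels and Mason [3], also given in [11]. Choose rationals $x^{(m)}\in(x+1/m,x+2/m)$ and $s^{(m)}\in(0,1]$ with $|s^{(m)}-s|\le m^{-2}$. For fixed $y$,
$$\frac{x^{(m)}-y}{s^{(m)}}-\frac{x-y}{s}=\frac{x^{(m)}-x}{s^{(m)}}+O(m^{-2}),$$
which tends to zero and is eventually positive. The claim follows because $K$ is right continuous and $K^d_{\boldsymbol\lambda}$ is continuous in $\boldsymbol\lambda$. By bounded convergence, all suprema over $\mathcal G$ in Proposition 1 and its proof reduce to countable ones.

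For each $n$, the supremum in (3.1) is that of a jointly Borel function of the sample and the parameters, taken over a Borel set of parameters. Projections of Borel sets in Euclidean spaces are universally measurable [5, Section 13.2]. This supremum is therefore a random variable, and the same is true when finitely many summands are omitted. This fact is used only in the appeal to the zero–one law.

## References

[1] Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.

[2] Bertrand-Retali, M. (1978). Convergence uniforme d'un estimateur de la densité par la méthode du noyau. *Rev. Roumaine Math. Pures Appl.* **23** 361–385.

[3] Deheuvels, P. and Mason, D. M. (2004). General asymptotic confidence bands based on kernel-type function estimators. *Stat. Inference Stoch. Process.* **7** 225–277.

[4] Devroye, L. P. and Wagner, T. J. (1980). The strong uniform consistency of kernel density estimates. In *Multivariate Analysis V* (P. R. Krishnaiah, ed.) 59–77. North-Holland, Amsterdam.

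[5] Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press, Cambridge.

[6] Einmahl, J. H. J. (1987). *Multivariate Empirical Processes*. CWI Tract **32**. CWI, Amsterdam.

[7] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Stat.* **33** 1380–1403.

[8] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer-Verlag, Berlin.

[9] Li, Q. and Racine, J. (2003). Nonparametric estimation of distributions with categorical and continuous data. *J. Multivariate Anal.* **86** 266–292.

[10] Mason, D. M. and Swanepoel, J. W. H. (2011). A general result on the uniform in bandwidth consistency of kernel-type function estimators. *Test* **20** 72–94.

[11] Mason, D. M. and Swanepoel, J. W. H. (2015). Uniform in bandwidth consistency of kernel estimators of the density of mixed data. *Electron. J. Stat.* **9** 1518–1539.

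[12] Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

[13] Paranjape, S. R. and Park, C. (1973). Laws of iterated logarithm of multiparameter Wiener processes. *J. Multivariate Anal.* **3** 132–136.

[14] Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. Preprint, arXiv:2607.11719.

[15] Stute, W. (1984). The oscillation behavior of empirical processes: The multivariate case. *Ann. Probab.* **12** 361–379.

[16] Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Ann. Math. Stat.* **40** 681–687.
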